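# Equivariant Minimax Estimation of a Covariance Matrix beyond Amenable Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridge estimator of a covariance matrix inherits the symmetries of its target. For block-diagonal and Kronecker targets these symmetries form non-amenable groups, and the Hunt–Stein theorem does not say whether they are compatible with minimaxity. We study this question for a $p\times p$ Wishart matrix with $n$ degrees of freedom under the Stein loss. For every reductive group $H$ of linear transformations and every $n\ge 4p$, we obtain the exact minimax risk among $H$-equivariant estimators. It equals the unrestricted minimax risk unless $H$ contains, in suitable coordinates, the special linear group on $m\ge (p+2)/2$ of the variables or the symplectic group on all of them. Thus Stein's counterexample and a symplectic analogue are the only obstructions. For block-diagonal groups the result holds for all $n\ge p$: an equivariant minimax estimator exists if and only if no block has more than $(p+1)/2$ variables. The optimal estimators are constructed explicitly, and no condition is placed on the population covariance matrix.

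*Key words and phrases:* Amenable group, canonical correlation, covariance matrix, equivariance, high dimension, Hunt–Stein theorem, Kronecker product, minimaxity, ridge estimator, Stein loss, Wishart distribution.

## 1 Introduction

In high dimension, the sample covariance matrix is usually shrunk toward a structured target. Kubokawa and Inoue (2012) considered the general ridge estimator

$$
\widehat\Sigma_\Lambda=c(V+d\widehat\Lambda),\tag{1.1}
$$

where $V$ is a Wishart matrix. They asked which ridge functions $\widehat\Lambda$ make it superior to the standard estimator, and gave conditions based on asymptotic risk expansions, with spherical and diagonal targets as examples. Other targets include block-diagonal matrices, Kronecker products (Hoff, McCormack and Zhang (2023)) and averages over finite groups (Thornton (2026)).

Each target comes with a group $H$ of nonsingular matrices under which the estimator is equivariant:

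$$
\widehat\Sigma(hVh')=h\widehat\Sigma(V)h',\qquad h\in H.\tag{1.2}
$$

With a diagonal target, the estimate does not depend on the units of measurement. With a block-diagonal target, it does not depend on the coordinates used within each set of variables. We ask which of these symmetries a ridge function can have if the estimator is to be exactly minimax.

Two answers are classical. If $H$ is amenable, an equivariant minimax estimator exists by the Hunt–Stein theorem; see Kiefer (1957) and Bondar and Milnes (1981). For the orthogonal group, such estimators were constructed by Stein (1977), Takemura (1984), Dey and Srinivasan (1985) and Perron (1992). If $H$ is the full linear group, none exists (James and Stein (1961)). These results do not cover the non-amenable groups in between, and a single block of two variables already destroys amenability. The closest work known to us is that of Loh (1991), who improved the estimation of two covariance matrices using estimators equivariant under a common linear transformation.

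In this paper, we find the exact cost of (1.2) under the Stein loss for every reductive group when $n\ge4p$. The cost is zero except for two families, for which it has a closed form. For block-diagonal groups we need only $n\ge p$.

We use two constructions. The first replaces the nested projections in the James–Stein estimator by equivariant ones, and extends the estimator of Stein and of Dey and Srinivasan. The second averages the James–Stein estimator over a noncompact group with data-dependent weights. It combines the averaging in Takemura (1984) with the kind of risk calculation used for normal means by George (1986) and Leung and Barron (2006). Its convergence is governed by a growth ratio that Benoist and Kobayashi (2015) used to characterize tempered homogeneous spaces. Our two exceptional families also appear in their classification of non-tempered spaces (Benoist and Kobayashi (2021)), although our proofs do not use that classification.

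Section 2 states the main result. Section 3 gives the first construction and the lower bounds, and Section 4 gives the second construction and completes the proof. Examples appear in Section 5 and concluding remarks in Section 6. The appendix contains the Jacobian calculations and an algebraic lemma.

## 2 A Unified Result on Equivariant Minimaxity under the Stein Loss

Let $V\sim\mathcal W_p(n,\Sigma)$, where $n\ge p\ge2$ and $\Sigma$ is any positive definite matrix. The risk $R(\Sigma,\widehat\Sigma)$ is the expectation of the Stein loss

$$
L(\Sigma,\widehat\Sigma)=\mathrm{tr}[\widehat\Sigma\Sigma^{-1}]-\log|\widehat\Sigma\Sigma^{-1}|-p .
$$

Write $V=TT'$ with $T=(t_{ij})$ lower triangular and $t_{ii}>0$, and put

$$
W=\Sigma^{-1/2}V\Sigma^{-1/2},\qquad d_i=(n+p-2i+1)^{-1}.
$$

The James–Stein estimator $\widehat\Sigma^{JS}=T\,\mathrm{diag}(d_1,\ldots,d_p)T'$ is minimax, with constant risk

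$$
\mathcal R_0=-\sum_{i=1}^p\log d_i-E[\log|W|].
$$

Let $\mathcal R(H)$ be the infimum of $\sup_\Sigma R(\Sigma,\widehat\Sigma)$ over estimators satisfying (1.2), and let $\Delta(H)=\mathcal R(H)-\mathcal R_0$. This quantity is nondecreasing in $H$ and is unchanged when $H$ is replaced by a conjugate. Matrix groups are real unless otherwise indicated, and $Sp(p)$ consists of $p\times p$ matrices. We assume the following condition:

**(A1)** $H$ is a closed subgroup of $GL(p)$ with finitely many connected components, and it is closed under transposition after a linear change of variables.

We call such a group reductive, and we use coordinates in which it is closed under transposition. Then $\mathbb R^p$ is an orthogonal sum of subspaces that are irreducible under the identity component of $H$. Let $m$ be the largest of their dimensions, and put

$$
q=p-m,\qquad a=m-q .
$$

If $a\ge2$, the largest subspace is unique. In this case, let $\mathfrak h_1$ be the restriction to it of the Lie algebra of $H$, and let $\mathfrak l=[\mathfrak h_1,\mathfrak h_1]$.

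**Theorem 1** *Assume condition* (A1).

(1) *If $a\ge2$ and $\mathfrak l=\mathfrak{sl}(m)$, then for every $n\ge p$,*

$$
\Delta(H)=\sum_{i=1}^{a}\log\frac{n}{n+a-2i+1}>0.\tag{2.1}
$$

(2) *If $m=p\ge4$ and $\mathfrak l$ is conjugate to $\mathfrak{sp}(p)$, then for every $n\ge p$,*

$$
\Delta(H)=-\sum_{j=1}^{p/2}\log\Big\{1-\frac1{(n+p-4j+2)^2}\Big\}>0.\tag{2.2}
$$

(3) *In all other cases, $\Delta(H)=0$ for every $n\ge4p$. If $a\le1$, this holds for every $n\ge p$.*

*In each of these situations, $\mathcal R(H)$ is attained by an estimator of the form* (1.1) *with $c=1/(n+p-1)$ and an equivariant nonnegative definite $\widehat\Lambda$.*

Monotonicity of $\Delta$ gives the following corollary.

**Corollary 1** *Assume* (A1) *and $n\ge4p$. An $H$-equivariant minimax estimator exists if and only if $H$ contains no conjugate of $Sp(p)$ and no conjugate of $SL(l)\times\{I_{p-l}\}$ with $2l\ge p+2$.*

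**Corollary 2** *Let $H=GL(p_1)\times\cdots\times GL(p_r)$ be block diagonal and let $n\ge p$. An $H$-equivariant minimax estimator exists if and only if $2\max_jp_j\le p+1$. Otherwise,* (2.1) *holds with $a=2\max_jp_j-p$.*

For $a=p$, (2.1) is the familiar difference between the risks of $V/n$ and $\widehat\Sigma^{JS}$. In general it is the same difference in dimension $a$. Each variable outside the largest block therefore cancels the effect of one variable inside it. For example, no minimax estimator is equivariant under $GL(2)$ when $p=2$, but one is equivariant under $GL(2)\times GL(1)$ when $p=3$.

The proof of Theorem 1 is given in Section 4.2.

## 3 Estimation by Equivariant Projections

### 3.1 Upper bounds

Let $d\mu(V)=|V|^{-(p+1)/2}dV$ be the invariant measure on the positive definite matrices. We use the same symbol in other dimensions. A symmetric matrix function $\Psi(V)$ is regarded as a vector field. We write $\partial_\Psi f$ for the derivative of $f$ along $\Psi$, and $\mathrm{div}\,\Psi$ for the divergence with respect to $\mu$.

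We say that $H$ *admits rank $k$* if there is a measurable $\Psi_k(V)$, equivariant under $H$ and under scalar matrices, such that $0\le\Psi_k\le V$, $\mathrm{tr}[V^{-1}\Psi_k]=k$ and

$$
-2\int\partial_{\Psi_k}f\,d\mu\ \ge\ k(p-k)\int f\,d\mu\tag{3.1}
$$

for every nonnegative Lipschitz function $f$ with compact support. This is the weak form of $2\,\mathrm{div}\,\Psi_k\ge k(p-k)$. Every group admits ranks $0$ and $p$, with $\Psi_0=0$ and $\Psi_p=V$.

The model for this definition is $T\,\mathrm{diag}(I_k,0)T'$, for which equality holds in (3.1) by Lemma 2 in the appendix. By Lemma 1, (3.1) implies

$$
E[\mathrm{tr}[\Sigma^{-1}\Psi_k]]\ge k(n+p-k)=\sum_{i\le k}d_i^{-1}.\tag{3.2}
$$

For a set $\mathcal K=\{0=k_0<k_1<\cdots<k_s=p\}$, define

$$
c_j=(n+p-k_j-k_{j-1})^{-1},\qquad 
\mathcal R_{\mathcal K}=-\sum_{j=1}^s(k_j-k_{j-1})\log c_j-E[\log|W|].
$$

Then $\mathcal R_{\mathcal K}-\mathcal R_0$ is zero for $\mathcal K=\{0,1,\ldots,p\}$. It equals the right side of (2.1) for $\mathcal K_1=\{0,\ldots,q\}\cup\{m,\ldots,p\}$, and that of (2.2) for $\mathcal K_2=\{0,2,4,\ldots,p\}$.

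**Proposition 1** *Let $n\ge p$. If $H$ admits every rank in $\mathcal K$, then the equivariant estimator*

$$
\widehat\Sigma_{\mathcal K}=c_1V+\sum_{j=1}^{s-1}(c_{j+1}-c_j)(V-\Psi_{k_j})\tag{3.3}
$$

*has risk at most $\mathcal R_{\mathcal K}$ for all $\Sigma$.*

**Proof.** The $c_j$ are increasing, so (3.2) gives

$$
E[\mathrm{tr}[\Sigma^{-1}\widehat\Sigma_{\mathcal K}]]\le\sum_{j=1}^sc_j\{k_j(n+p-k_j)-k_{j-1}(n+p-k_{j-1})\}=p .
$$

The spectrum of $I-V^{-1/2}\Psi_kV^{-1/2}$ is majorized by the vector with $p-k$ ones and $k$ zeros. By Ky Fan's inequality, the spectrum of a sum of symmetric matrices is majorized by the sum of their ordered spectra. Hence the spectrum of $V^{-1}\widehat\Sigma_{\mathcal K}$ is majorized by the vector in which $c_j$ occurs $k_j-k_{j-1}$ times. Concavity of the logarithm yields

$$
\log|V^{-1}\widehat\Sigma_{\mathcal K}|\ge\sum_j(k_j-k_{j-1})\log c_j ,
$$

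which proves the bound. ■

The $\Psi_k$ need not be nested, so each rank can be constructed separately. The next proposition is proved in Appendix A.2.

**Proposition 2**

(1) *A block-diagonal group $GL(p_1)\times\cdots\times GL(p_r)$ with largest block size $m$ admits all ranks $k\le p-m$ and all ranks $k\ge m$.*

(2) *The groups $GL(p/2,\mathbb C)$ and $O(b,p-b)$, $0\le b\le p$, admit all ranks.*

(3) *The group $Sp(p)$ admits all even ranks.*

(4) *For $q\ge1$, the group $Sp(m)\times GL(q)$ admits all ranks $k\le m$.*

### 3.2 Lower bounds

**Proposition 3** *Let $n\ge p$. If $H\supset SL(m)\times\{I_q\}$ with $m\ge q+2$, then $\mathcal R(H)\ge\mathcal R_{\mathcal K_1}$. If $H\supset Sp(p)$, then $\mathcal R(H)\ge\mathcal R_{\mathcal K_2}$.*

**Proof.** Let $\mathcal K$ be $\mathcal K_1$ or $\mathcal K_2$, respectively. We first find conjugates $\mathfrak s_t$ of the Lie algebra of the given subgroup that converge to a Lie algebra $\mathfrak s$ with two properties. It is normalized by the lower triangular group, and it contains the skew-symmetric matrices on each block of coordinates $k_{j-1}+1,\ldots,k_j$.

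In the first case, let $E_q$ and $E_m$ be the spans of the last $q$ and the last $m$ coordinate vectors. Put

$$
\mathfrak s=\{X:\ XE_q=0,\ X\mathbb R^p\subset E_m,\ \mathrm{tr}\,X=0\}.
$$

Define $\mathfrak s_t$ by replacing $E_q$ with complements of $E_m$ that converge to $E_q$. Each $\mathfrak s_t$ is conjugate to $\mathfrak{sl}(m)\oplus0$. All these spaces have dimension $m^2-1$, so $\mathfrak s_t\to\mathfrak s$.

In the second case, take the symplectic form to be block diagonal with $2\times2$ blocks. An element of $\mathfrak{sp}(p)$ has arbitrary traceless diagonal blocks and arbitrary lower blocks, and the lower blocks determine the upper ones. Conjugate by $\mathrm{diag}(tI_2,t^2I_2,\ldots)$ and let $t\to\infty$. The limit $\mathfrak s$ consists of the block lower triangular matrices with traceless diagonal blocks. In both cases $\mathfrak s$ has the two properties.

Now suppose that an $H$-equivariant estimator has maximum risk $r<\infty$. Consider randomized estimators $\delta$, identified up to null sets, with values in the one-point compactification of the positive definite matrices. Assign infinite loss to the added point. These rules form a compact convex set in the topology generated by

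$$
\delta\mapsto\iint b(x)\,\delta(dx|V)f(V)\,d\mu(V),\qquad b\text{ continuous},\ f\in L^1(\mu),
$$

and the risk is lower semicontinuous (Le Cam (1955)). Thus the set $\mathcal C$ of rules with maximum risk at most $r$ is compact and convex. The group $GL(p)$ acts affinely on $\mathcal C$. The action is jointly continuous, because translation of $b$ and of $f$ is norm continuous.

By conjugation, $\exp\mathfrak s_t$ fixes a point of $\mathcal C$. A limit point of these rules is fixed by $\exp\mathfrak s$. The set of all points fixed by $\exp\mathfrak s$ is compact, convex and stable under the lower triangular group. That group is solvable, so the Markov–Kakutani theorem, applied along its derived series, gives a rule fixed by both groups.

Replacing this rule by its mean does not increase the risk. By triangular equivariance, the mean equals $TAT'$ almost everywhere for a constant matrix $A$. This function is continuous, so its equivariance under rotations within each block can be evaluated at $V=I$. It follows that $A_{ii}$ is constant within each block. The Bartlett decomposition and Hadamard's inequality now give

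$$
r\ge\sum_{i=1}^p\{d_i^{-1}A_{ii}-\log A_{ii}-1\}-E[\log|W|].
$$

The average of $d_i^{-1}$ over the $j$-th block is $c_j^{-1}$. Minimizing over the common value of $A_{ii}$ in each block gives $r\ge\mathcal R_{\mathcal K}$. ■

## 4 Extensions to General Reductive Groups

### 4.1 A weighted average of James–Stein estimators

Let $H\subset SL(p)$ be closed, connected and closed under transposition, with Lie algebra $\mathfrak h$. For a symmetric $Y\in\mathfrak h$ with eigenvalues $y_i$, let $\rho_{\mathfrak h}(Y)$ be the sum of the positive eigenvalues of $X\mapsto YX-XY$ on $\mathfrak h$. Define

$$
\rho(Y)=\sum_{i<j}|y_i-y_j|,\qquad\theta(\mathfrak h)=\sup_{Y\ne0}\frac{\rho_{\mathfrak h}(Y)}{\rho(Y)},
$$

with $\theta(\mathfrak h)=0$ for compact $H$. This ratio compares the volume growth of $H$ with that of $SL(p)$. The temperedness criterion of Benoist and Kobayashi (2015) is $\theta(\mathfrak h)\le1/2$.

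Put $\pi(V)=\prod_it_{ii}^{-(p-2i+1)}$, and for $g\in GL(p)$ let

$$
\pi_g(V)=\pi(gVg'),\qquad\widehat\Sigma_g(V)=g^{-1}\widehat\Sigma^{JS}(gVg')(g')^{-1}.
$$

With Haar measures $do$ on $O(p)$ and $dh$ on $H$, define

$$
\widehat\Sigma^*=\frac{\iint\pi_{oh}(V)^\beta\,\widehat\Sigma_{oh}(V)\,do\,dh}{\iint\pi_{oh}(V)^\beta\,do\,dh},\qquad\beta=\frac{n-p+1}{2n}.\tag{4.1}
$$

**Theorem 2** *For $H$ as above, assume that $\theta(\mathfrak h)<1/2$ and $n>(p-1)/\{1-2\theta(\mathfrak h)\}$. Then the integrals in* (4.1) *converge, and $R(\Sigma,\widehat\Sigma^*)<\mathcal R_0$ for every $\Sigma$. The estimator is equivariant under $H$, under scalar matrices and under orthogonal matrices that normalize $H$.*

**Proof.** The assumption says that $\theta(\mathfrak h)<\beta$. We use two standard facts from Knapp (1986, Propositions 7.15 and 5.28). The first is Harish-Chandra's estimate: for traceless symmetric $Y$,

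$$
\int_{O(p)}\pi(oe^{2Y}o')^{1/2}do\le C(1+\rho(Y))^Ne^{-\rho(Y)/2},
$$

where $C$ and $N$ depend only on $p$. The second is the decomposition $h=o_1e^Yo_2$, with $o_1,o_2\in H\cap O(p)$ and $Y$ in a chamber of a maximal commuting subspace of symmetric elements of $\mathfrak h$. In these coordinates, $dh$ has density at most a constant times $e^{\rho_{\mathfrak h}(Y)}$.

Since $\beta<1/2$, Jensen's inequality bounds the denominator of (4.1) at $V=I$ by a constant times

$$
\int(1+\rho(Y))^Ne^{-(\beta-\theta(\mathfrak h))\rho(Y)}dY<\infty .
$$

Write $g$ as a lower triangular matrix times an orthogonal matrix. Both $\pi_g(V)/\pi_g(I)$ and $\widehat\Sigma_g(V)$ depend only on the orthogonal factor. They and their derivatives are therefore locally bounded in $V$, uniformly in $g$. Thus $\widehat\Sigma^*$ is well defined and smooth, and $d_1V\le\widehat\Sigma^*\le d_pV$. Its equivariance follows from invariance of the Haar measures.

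For the risk, let $\mathcal U(\Psi)=n\,\mathrm{tr}[V^{-1}\Psi]+2\,\mathrm{div}\,\Psi$. Equality in (3.1) for $T\,\mathrm{diag}(I_k,0)T'$ and invariance of $\mu$ give

$$
\mathcal U(\widehat\Sigma_g)=\sum_id_i(n+p-2i+1)=p .
$$

Since $\partial_\Psi\log t_{ii}^2=(T^{-1}\Psi(T')^{-1})_{ii}$, we also have

$$
2\,\partial_\Psi\log\pi_g=\mathrm{tr}[(nV^{-1}-\widehat\Sigma_g^{-1})\Psi].
$$

Let $\langle\cdot\rangle$ denote the weighted average in (4.1). Differentiating the weights gives

$$
\mathcal U(\widehat\Sigma^*)=p+\beta\big\langle\mathrm{tr}[(nV^{-1}-\widehat\Sigma_g^{-1})(\widehat\Sigma_g-\widehat\Sigma^*)]\big\rangle
=p+\beta\big\langle\mathrm{tr}[\widehat\Sigma_g^{-1}\widehat\Sigma^*]-p\big\rangle .
$$

In particular, $\mathrm{div}\,\widehat\Sigma^*$ is bounded. Let $x_1,\ldots,x_p$ be the eigenvalues of $(\widehat\Sigma^*)^{-1}\widehat\Sigma_g$. We have $\langle\sum_ix_i\rangle=p$ and $|V^{-1}\widehat\Sigma_g|=\prod_id_i$, so

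$$
\begin{aligned}
&\mathcal U(\widehat\Sigma^*)-\log|V^{-1}\widehat\Sigma^*|-p+\sum_i\log d_i\\
&\qquad=\Big\langle\sum_i\Big\{\beta\frac{(x_i-1)^2}{x_i}-(x_i-1-\log x_i)\Big\}\Big\rangle .
\end{aligned}\tag{4.2}
$$

The inequalities $\log x\le(x-x^{-1})/2$ for $x\ge1$ and $-\log x\ge2(1-x)/(1+x)$ for $x\le1$ show that

$$
x-1-\log x\ge\min\Big\{\frac12,\frac{x}{1+x}\Big\}\frac{(x-1)^2}{x},
$$

strictly unless $x=1$. Here $x_i\ge d_1/d_p$, so $x_i/(1+x_i)\ge\beta$. Since $\widehat\Sigma_g$ is not constant in $g$, the right side of (4.2) is negative. Therefore, for every $V$,

$$
\mathcal U(\widehat\Sigma^*)-\log|V^{-1}\widehat\Sigma^*|<p-\sum_i\log d_i.\tag{4.3}
$$

Lemma 1 gives $E[\mathcal U(\widehat\Sigma^*)]=E[\mathrm{tr}[\Sigma^{-1}\widehat\Sigma^*]]$, and the result follows. ■

### 4.2 Proof of Theorem 1

We may assume that $H$ is connected. Indeed, averaging an estimator over the finitely many cosets of the identity component gives an $H$-equivariant estimator, and by convexity does not increase the maximum risk.

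If $a\le1$, then $H$ is contained in a block-diagonal group that admits every rank by Proposition 2(1). Proposition 1 gives a minimax estimator.

Suppose that $a\ge2$. Then $H\subset GL(m)\times GL(q)$, so $H$ admits every rank in $\mathcal K_1$. Lemma 4 in the appendix leaves four cases. In the last three, $\mathfrak h_1\subset\mathfrak l+\mathbb RI$.

*Case 1: On the large subspace, $H$ acts through a conjugate of $GL(m/2,\mathbb C)$ or, up to scalars, of $O(b,m-b)$.* Proposition 2(2) and Lemma 2 give all ranks $k\le m$. Hence $H$ admits every rank and $\Delta(H)=0$.

*Case 2: $\mathfrak l=\mathfrak{sl}(m)$.* The semisimple part of the Lie algebra of $H$ has an ideal that maps isomorphically onto $\mathfrak{sl}(m)$. This ideal acts trivially on the other $q$ coordinates, because $\mathfrak{sl}(m)$ has no nontrivial representation of dimension less than $m$. Thus $H\supset SL(m)\times\{I_q\}$, and Propositions 1 and 3 give (2.1).

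*Case 3: $\mathfrak l$ is conjugate to $\mathfrak{sp}(m)$ with $m\ge4$.* If $q=0$, Propositions 1, 2(3) and 3 give (2.2). If $q\ge1$, Proposition 2(4) supplies the missing ranks, and $\Delta(H)=0$.

*Case 4: $\theta(\mathfrak l)\le13/36$.* The connected linear group with semisimple Lie algebra $\mathfrak l$ is closed. If $n\ge4p$, then $n+q>18(m-1)/5$. We can therefore form (4.1) for this group from the leading $m\times m$ block $V_{11}$, with $(n,p)$ replaced by $(n+q,m)$. Call the result $A$. Its James–Stein constants are exactly $d_1,\ldots,d_m$.

Put $F=(I_m,V_{11}^{-1}V_{12})'$ and

$$
\widehat\Sigma=FAF'+d_m(V-FV_{11}F')+\sum_{k=m}^{p-1}(d_{k+1}-d_k)(V-\Psi_k).\tag{4.4}
$$

This estimator is $H$-equivariant. Normal regression theory gives

$$
E[F'\Sigma^{-1}F\,|\,V_{11}]=\Sigma_{11}^{-1}+qV_{11}^{-1}.
$$

Combining this with Lemma 1, (3.2) and the pointwise inequality (4.3), we obtain

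$$
\begin{aligned}
E[\mathrm{tr}[\Sigma^{-1}\widehat\Sigma]]&\le E\big[(n+q)\mathrm{tr}[V_{11}^{-1}A]+2\,\mathrm{div}A\big]+q\\
&\le p+E[\log|V_{11}^{-1}A|]-\sum_{i\le m}\log d_i .
\end{aligned}
$$

Relative to $V$, the sum of the first two terms of (4.4) has the eigenvalues of $V_{11}^{-1}A$, which are at most $d_m$, together with $q$ copies of $d_m$. As in Proposition 1, the spectrum of $V^{-1}\widehat\Sigma$ is then majorized by the eigenvalues of $V_{11}^{-1}A$ together with $d_{m+1},\ldots,d_p$. Hence

$$
\log|V^{-1}\widehat\Sigma|\ge\log|V_{11}^{-1}A|+\sum_{i>m}\log d_i ,
$$

and $R(\Sigma,\widehat\Sigma)\le\mathcal R_0$.

Every estimator used above is at least $d_1V$, which gives the form (1.1). ■

## 5 Examples of Equivariant Ridge Estimators

**Example 1 (Two sets of variables)** Let the blocks have sizes $m>q\ge1$, and let $r_1>\cdots>r_q$ be the sample canonical correlations. Choose $Q$ with $QQ'=\mathrm{diag}(V_{11},V_{22})$ and $V=Q\,\mathrm{diag}(\ell_i)Q'$, where

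$$
(\ell_1,\ldots,\ell_p)=(1+r_1,\ldots,1+r_q,1,\ldots,1,1-r_q,\ldots,1-r_1).
$$

With the projections of Appendix A.2, estimator (3.3) becomes

$$
\widehat\Sigma=Q\,\mathrm{diag}(e_i\ell_i)Q',\qquad 
e_i=\begin{cases}1/n,&q<i\le m,\\ d_i,&\text{otherwise.}\end{cases}
$$

It attains $\mathcal R(GL(m)\times GL(q))$ for every $n\ge p$. It is minimax among all estimators when $m=q+1$. ■

**Example 2 (Diagonal target)** Let $H$ consist of the positive diagonal matrices with determinant one. Then $\theta(\mathfrak h)=0$, so (4.1) strictly dominates $\widehat\Sigma^{JS}$ for every $n\ge p$. It is equivariant under permutations and changes of units, as is the diagonal ridge function of Kubokawa and Inoue (2012, Example 4). In this amenable case, the existence of an equivariant minimax estimator is classical. ■

**Example 3 (Kronecker target)** For $p_1\times p_2$ matrix observations with $p_1,p_2\ge2$, the core shrinkage estimator of Hoff, McCormack and Zhang (2023) is equivariant under $GL(p_1)\otimes GL(p_2)$. Apply (4.1) to $SL(p_1)\otimes SL(p_2)$. The result has the same equivariance, and by (A.5) below it strictly dominates $\widehat\Sigma^{JS}$ whenever

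$$
n\Big(1-\frac2{p_1^2}-\frac2{p_2^2}\Big)>p-1 .
$$

For $p_1=p_2=2$, it suffices that $n\ge10$. If both $p_1$ and $p_2$ grow, the condition eventually holds for every limit of $p/n$ below one. ■

## 6 Concluding Remarks

Under the Stein loss, we have determined the equivariant minimax risk for every reductive group when $n\ge4p$, and for every block-diagonal group when $n\ge p$. In these ranges, a ridge function can have the symmetries of its target at no cost in maximum risk, unless the group belongs to one of the two families in Corollary 1.

The restriction $n\ge4p$ enters only in Case 4 of Section 4.2, and we do not know whether it can be weakened to $n\ge p$. We make no claim of admissibility. Non-reductive groups, the invariant quadratic losses and the singular case $p>n$ remain to be studied.

## A Appendix

### A.1 Identities for the divergence

Part (2) of the first lemma is the Stein–Haff identity (Stein (1977), Haff (1979)), in a form valid for all $n\ge p$.

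**Lemma 1** *Let $n\ge p$.*

(1) *If $0\le\Psi_k\le V$ and $\mathrm{tr}[V^{-1}\Psi_k]=k$, then* (3.1) *implies* (3.2).

(2) *If $\Psi$ is smooth, $0\le\Psi\le CV$ and $\mathrm{div}\,\Psi$ is bounded, then*

$$
E[\mathrm{tr}[\Sigma^{-1}\Psi]]=E[n\,\mathrm{tr}[V^{-1}\Psi]+2\,\mathrm{div}\,\Psi].
$$

**Proof.** The Wishart density with respect to $\mu$ is $f_\Sigma\propto|V|^{n/2}\exp(-\mathrm{tr}[\Sigma^{-1}V]/2)$. It satisfies

$$
-2\partial_\Psi f_\Sigma=f_\Sigma\{\mathrm{tr}[\Sigma^{-1}\Psi]-n\,\mathrm{tr}[V^{-1}\Psi]\}.
$$

Let $\eta\ge0$ be smooth, compactly supported and equal to one near zero. Use the test function $f_\Sigma\,\eta(\varepsilon\log\mathrm{tr}[V+V^{-1}])$ in (3.1), or in integration by parts. The derivative of the second factor along $\Psi$ is $O(\varepsilon)$ uniformly in $V$. Letting $\varepsilon\to0$ proves both assertions. ■

**Lemma 2** *Suppose that $H_1\subset GL(s)$ admits rank $i$ and $H_2\subset GL(p-s)$ admits rank $j$, where $i=s$ or $j=0$. Then $H_1\times H_2$ admits rank $i+j$. Moreover, $2\,\mathrm{div}\{T\,\mathrm{diag}(I_s,0)T'\}=s(p-s)$.*

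**Proof.** Put $B=V_{21}V_{11}^{-1}$, $F=(I_s,B')'$ and $V_{22\cdot1}=V_{22}-BV_{11}B'$. Then $V=FV_{11}F'+\mathrm{diag}(0,V_{22\cdot1})$ and

$$
d\mu(V)=|V_{11}|^{(p-s)/2}|V_{22\cdot1}|^{-s/2}\,d\mu(V_{11})\,d\mu(V_{22\cdot1})\,dB.\tag{A.1}
$$

The matrix $\Psi=F\Psi_i(V_{11})F'+\mathrm{diag}(0,\Psi_j(V_{22\cdot1}))$ has the required equivariance, bounds and trace. As a vector field, it moves $V_{11}$ along $\Psi_i$, moves $V_{22\cdot1}$ along $\Psi_j$ and fixes $B$.

Apply (3.1) in each of the two factors to $f$ times the density in (A.1). This gives (3.1) for $\Psi$ with the constant

$$
i(s-i)+j(p-s-j)+i(p-s)-js=(i+j)(p-i-j)-2j(s-i).
$$

The last term vanishes by assumption. If $i=s$ and $j=0$, every step is an equality and $\Psi=T\,\mathrm{diag}(I_s,0)T'$. ■

**Lemma 3** *Let a map $z\mapsto V(z)$ carry a measure $\nu$ to $\mu$, and let $0\le\Psi(z)\le V(z)$. Suppose that for $t\ge0$ there are injective maps $\phi_t$ such that*

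$$
V(\phi_tz)=V(z)+(e^t-1)\Psi(z),
$$

*and that the Jacobian of $\phi_t$ with respect to $\nu$ is at least $e^{tk(p-k)/2}$. Then the conditional mean of $\Psi(z)$ given $V$ satisfies* (3.1).

**Proof.** A change of variables gives

$$
\int f\,d\mu\ge e^{tk(p-k)/2}\int f\big(V(z)+(e^t-1)\Psi(z)\big)\,d\nu(z),
$$

with equality at $t=0$. The function $f$ is Lipschitz with compact support and is differentiable almost everywhere. We may therefore take the right derivative at zero by dominated convergence. ■

### A.2 Proof of Proposition 2

We use the standard Jacobians of the spectral and singular value decompositions; see Hua (1963) and Muirhead (1982). Constant factors in measures are omitted. All the groups below are unimodular. On invariant null sets where a construction is undefined, we set $\Psi_k=(k/p)V$.

**Two blocks.** Let $H=GL(m)\times GL(q)$ with $q\ge1$ and $a=m-q\ge0$. For $C=V_{11}^{-1/2}V_{12}V_{22}^{-1/2}$,

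$$
d\mu(V)=d\mu(V_{11})\,d\mu(V_{22})\,|I-C'C|^{-(p+1)/2}dC .
$$

The singular values $r_i$ of $C$ have Jacobian $\prod_ir_i^a\prod_{i<j}(r_i^2-r_j^2)$. Put $r_i=\tanh(u_i/2)$, with $u_1>\cdots>u_q>0$. Let $M(u)$ agree with the identity except on the coordinate pairs $(i,m+i)$, where it is

$$
\begin{pmatrix}\cosh(u_i/2)&\sinh(u_i/2)\\ \sinh(u_i/2)&\cosh(u_i/2)\end{pmatrix}.
$$

Its eigenvalues are $e^{\pm u_i/2}$ and $a$ ones. Absorbing a diagonal factor into $h\in H$, we find that $V=hM(u)h'$ carries $w(u)\,du\,dh$ to $\mu$, where

$$
w(u)=\prod_{i<j}(\cosh u_i-\cosh u_j)\prod_i\sinh^a(u_i/2)\cosh(u_i/2).\tag{A.2}
$$

For almost every $V$, the matrix $h$ is unique up to an orthogonal right factor that commutes with $M(u)$.

Let $k\le q$ or $k\ge m$, and put $l=\min(k,p-k)$. Define $\Psi_k=hM_k(u)h'$, where $M_k(u)$ is the part of the spectral decomposition of $M(u)$ belonging to its $k$ largest eigenvalues. This is well defined and equivariant, with $0\le\Psi_k\le V$ and $\mathrm{tr}[V^{-1}\Psi_k]=k$.

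Multiplying those $k$ eigenvalues by $e^t$ amounts to adding $t$ to $u_1,\ldots,u_l$ and multiplying $h$ on the right by a diagonal element of $H$ that depends only on $t$. This map is injective and preserves $du\,dh$. By Lemma 3, it suffices to show that

$$
\sum_{i\le l}\frac{\partial\log w}{\partial u_i}\ge\binom l2+l(q-l)+\frac{l(a+1)}2=\frac{l(p-l)}2.\tag{A.3}
$$

A pair $i<j\le l$ contributes $\coth\{(u_i+u_j)/2\}\ge1$. A pair $i\le l<j$ contributes

$$
\frac{\sinh u_i}{\cosh u_i-\cosh u_j}\ge\coth(u_i/2)\ge1 .
$$

The last product in (A.2) contributes $\{a\coth(u_i/2)+\tanh(u_i/2)\}/2$ for each $i\le l$. For $a\ge1$ this is at least $(a+1)/2$, which proves (A.3).

If $a=0$ and $l<q$, combine this last contribution with that of the pair $(i,q)$, and use $\coth x+\frac12\tanh x\ge\frac32$. The remaining case, $a=0$ and $k=q$, follows from Lemma 2 with $i=s=q$ and $j=0$.

**Several blocks.** Let $0<l\le p-m$. Choose $j$ so that $s=p_1+\cdots+p_{j-1}$ satisfies $s\le l<s+p_j$. Then

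$$
0\le l-s\le\min(p_j,\ p-s-p_j).
$$

Hence $GL(p_j)\times GL(p-s-p_j)$ admits ranks $l-s$ and $p-l$. Place the other $s$ coordinates first, with full rank, and Lemma 2 gives rank $l$. Place them last, with rank zero, and it gives rank $p-l$. This proves (1).

**The complex linear group.** Let $p=2q$. A real covariance matrix corresponds to a Hermitian covariance $A$ and a complex symmetric pseudo-covariance $A^{1/2}C\bar A^{1/2}$. In these coordinates,

$$
d\mu(V)=|A|^{-q}dA\ |I-C\bar C|^{-(p+1)/2}dC .
$$

The factorization $C=U\,\mathrm{diag}(r_i)U'$, with $U$ unitary, has Jacobian $\prod_ir_i\prod_{i<j}(r_i^2-r_j^2)$. Thus $V=hM(u)h'$ as above, with $h\in GL(q,\mathbb C)$, $a=0$ and

$$
w(u)=\prod_{i<j}(\cosh u_i-\cosh u_j)\prod_i\sinh(u_i/2).
$$

The last product now contributes at least $1/2$ for each $i\le l$. Hence (A.3) holds for all $l\le q$, and every rank is admitted.

**The orthogonal groups.** Write $V=gg'$, and let $J=\mathrm{diag}(I_b,-I_{p-b})$. The map $g\mapsto S=g'Jg$ identifies $O(b,p-b)\backslash GL(p)$ with the symmetric matrices of this signature. Their invariant measure is $|\det S|^{-(p+1)/2}dS$. If $y_1>\cdots>y_p$ are the eigenvalues of $S$, then $V=h\,\mathrm{diag}(|y_i|)h'$, and $\mu$ is the image of

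$$
\prod_{i<j}(y_i-y_j)\prod_i|y_i|^{-(p+1)/2}\,dy\,dh .
$$

For almost every $V$, the matrix $h$ is unique up to the signs of its columns.

The Vandermonde product is a constant times the volume of the Gelfand–Tsetlin polytope. This is the set of arrays $(y_i^{(l)})_{1\le i\le l\le p}$ with

$$
y^{(p)}=y,\qquad y_i^{(l+1)}\ge y_i^{(l)}\ge y_{i+1}^{(l+1)} .
$$

We may therefore let $z$ consist of $h$ and the whole array, with density $\prod_i|y_i|^{-(p+1)/2}$.

Let $j$ be the number of positive entries in row $k$. Let $\phi_t$ multiply by $e^t$ the first $j$ and the last $k-j$ entries of each row $l\ge k$, and every entry of each row $l<k$. In the rows $l\ge k$, interlacing shows that the first group of entries is positive and the second is negative. Hence $\phi_t$ preserves interlacing and preserves $j$, so it is injective. The logarithm of its Jacobian is

$$
t\Big\{k(p-k+1)+\frac{k(k-1)}2-\frac{k(p+1)}2\Big\}=\frac{tk(p-k)}2 .
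$$

Apply Lemma 3 with $\Psi(z)=h\,\mathrm{diag}(\varepsilon_i|y_i|)h'$, where $\varepsilon_i$ indicates whether $y_i$ is multiplied. Taking the conditional mean replaces each $\varepsilon_i$ by a scale-invariant function of $y$, and these functions sum to $k$. The result is equivariant and has the required bounds and trace. This completes (2).

**The symplectic group.** Let $J$ now be the symplectic form. The invariant measure on nonsingular skew-symmetric matrices $S=g'Jg$ is $|S|^{-(p-1)/2}dS$. The eigenvalues $\pm\sqrt{-1}\,\lambda_i$ have Jacobian $\prod_{i<l}(\lambda_i^2-\lambda_l^2)^2$. With $\lambda_i=e^{u_i}$ in decreasing order, we obtain $V=h\,\mathrm{diag}(\lambda_iI_2)h'$, and $\mu$ is the image of

$$
\prod_{i<l}\sinh^2(u_i-u_l)\,du\,dh.\tag{A.4}
$$

For almost every $V$, the matrix $h$ is unique up to rotations of the coordinate pairs. For $k=2j$, let $\Psi_k$ retain the first $j$ pairs. Adding $t$ to $u_1,\ldots,u_j$ multiplies the density by at least

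$$
e^{2tj(p/2-j)}=e^{tk(p-k)/2}.
$$

Lemma 3 proves (3).

**The group $Sp(m)\times GL(q)$.** The even ranks follow from (3) and Lemma 2, and rank one follows from (1). Let $k=2j+1<m$ with $j\ge1$.

Separate the $j$ largest symplectic eigenvalues of $V_{11}$ by writing

$$
V_{11}=h\,\mathrm{diag}(A,C)h',\qquad A=\mathrm{diag}(\lambda_1I_2,\ldots,\lambda_jI_2).
$$

Here $h$ is a measurable representative of a coset in $Sp(m)/Sp(m-2j)$, whose invariant measure we denote by $d\dot h$. The matrix $C$ has symplectic eigenvalues $\lambda_l$ for $l>j$.

In the coordinates given by $\mathrm{diag}(h,I_q)$, regress the other $p-2j$ variables on the first $2j$. Let $U$ be the residual matrix, whose leading block is $C$. Let $B$ be the coefficient matrix for the last $q$ variables; the other coefficients vanish. Equations (A.4) and (A.1) show that $\mu$ is the image of

$$
w\prod_{i<l\le j}\sinh^2(u_i-u_l)\ du_1\cdots du_j\,d\mu(U)\,dB\,d\dot h,
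$$

where

$$
w=|A|^{(p-2j)/2}|U|^{-j}\prod_{i\le j<l}\big(1-\lambda_l^2/\lambda_i^2\big)_+^2 .
$$

Let $\Psi$ be the field that increases $u_1,\ldots,u_j$ at unit speed, moves $U$ along the rank-one field $\Psi_1(U)$ of $GL(m-2j)\times GL(q)$, and fixes $h$ and $B$. As in Lemma 2, $0\le\Psi\le V$ and $\mathrm{tr}[V^{-1}\Psi]=2j+1$. Equivariance of $\Psi_1$ shows that $\Psi$ does not depend on the choice of $h$ and is equivariant.

Symplectic eigenvalues are homogeneous of degree one and are monotone in the matrix order (Bhatia and Jain (2015)). They are therefore locally Lipschitz. Since $\Psi_1(U)\le U$, each $\log\lambda_l$ with $l>j$ increases along $\Psi$ at speed at most one. Thus the last product in $w$ is nondecreasing along $\Psi$, and

$$
\partial_\Psi w\ge\{j(p-2j)-j\}w .
$$

Apply (3.1) for $\Psi_1$ to $fw$ as a function of $U$. The derivative of $fw$ under a common shift of $u_1,\ldots,u_j$ integrates to zero. Consequently,

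$$
-2\int\partial_\Psi f\,d\mu\ge\{(p-2j-1)+2j(p-2j)-2j\}\int f\,d\mu=k(p-k)\int f\,d\mu .
$$

This proves (4). ■

### A.3 Irreducible groups

**Lemma 4** *Let $m\ge2$, and let $\mathfrak h_1\subset\mathfrak{gl}(m)$ be an irreducible Lie algebra that is closed under transposition. Put $\mathfrak l=[\mathfrak h_1,\mathfrak h_1]$. Either $\mathfrak h_1$ commutes with a complex structure, or $\mathfrak h_1\subset\mathfrak l+\mathbb RI$ and one of the following holds:*

(1) *$\mathfrak l$ preserves a nondegenerate symmetric form;*

(2) *$\mathfrak l$ equals $\mathfrak{sl}(m)$ or is conjugate to $\mathfrak{sp}(m)$;*

(3) *$\theta(\mathfrak l)\le13/36$.*

**Proof.** Suppose that no complex structure commutes with $\mathfrak h_1$. By Schur's lemma, its commutant consists of real scalars. The algebra $\mathfrak h_1$ is reductive, so $\mathfrak h_1\subset\mathfrak l+\mathbb RI$, and the semisimple algebra $\mathfrak l_{\mathbb C}$ acts irreducibly on $\mathbb C^m$.

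First suppose that $\mathfrak l_{\mathbb C}$ is not simple. The representation is then a tensor product with dimensions $p_1,p_2\ge2$. A symmetric $Y\in\mathfrak l$ has the form $Y_1\otimes I+I\otimes Y_2$, where $Y_1$ and $Y_2$ are diagonalizable with real eigenvalues. Moreover, $\rho_{\mathfrak l}(Y)\le\rho(Y_1)+\rho(Y_2)$.

Let $Z_i$ be the difference of two uniformly chosen eigenvalues of $Y_i$, with all choices independent. Jensen's inequality gives

$$
\rho(Y)=\frac{m^2}2E|Z_1+Z_2|\ge\frac{m^2}2E|Z_i|=\frac{m^2}{p_i^2}\rho(Y_i).
$$

Therefore

$$
\theta(\mathfrak l)\le p_1^{-2}+p_2^{-2}.\tag{A.5}
$$

This is at most $13/36$ unless $p_1=p_2=2$. In that case, put $x=\rho(Y_1)$ and $y=\rho(Y_2)$. Then $\rho(Y)=3(x+y)+|x-y|$, so $\theta(\mathfrak l)\le1/3$.

Now suppose that $\mathfrak l_{\mathbb C}$ is simple. Choose a Cartan subalgebra containing $Y$, and a basis of $\mathbb C^m$ with weights $\omega_1,\ldots,\omega_m$. A root vector for a root $\alpha$ can have nonzero entries only at positions $(i,j)$ with $\omega_i-\omega_j=\alpha$. If every root vector has rank at least three, each root occurs at least three times among these differences. Then $\rho(Y)\ge3\rho_{\mathfrak l}(Y)$, and (3) holds.

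Otherwise, some root vector has rank at most two. By the representation theory of $\mathfrak{sl}(2)$, the nonzero eigenvalues of its coroot $\alpha^\vee$ are $\pm1$, once or twice each, or $\pm2$, once each.

Let $\iota$ be the Dynkin index of the representation. By definition, $\mathrm{tr}[(\alpha^\vee)^2]=2\iota$ for a long root, and this trace is at least $4\iota$ for a short root. Thus $\iota\le2$, unless $\alpha$ is long and the nonzero eigenvalues are $\pm2$. In that case every root takes an even value on $\alpha^\vee$. This is impossible in rank at least two, so we have the three-dimensional representation of $\mathfrak{sl}(2)$, which is orthogonal.

Finally, we use the classification of representations of small index (Dynkin (1957)). Up to automorphisms, the irreducible representations of index one are the defining representations of $\mathfrak{sl}(m)$ and $\mathfrak{sp}(m)$. Those of index two are the defining representations of $\mathfrak{so}(m)$ for $m\ge5$, the spin representation of $\mathfrak{so}(7)$ and the seven-dimensional representation of $G_2$. All those of index two are orthogonal.

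The real or the imaginary part of an invariant complex bilinear form is a nonzero real invariant form with the same symmetry. It is nondegenerate by irreducibility. Hence the orthogonal cases give (1), and comparison of dimensions shows that the cases of index one give (2). ■
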